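# The price of a stable neighborhood in four-wave network data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dano, Graham and Sbai Sassi (2026) estimate state dependence and a taste for transitivity in a dynamic logit network model with dyad fixed effects. Their star system estimator uses a link change only if the surrounding links, two steps out, stay put. We show that in the worst case no estimator avoids the cost of this requirement. We consider four waves of a network of $N$ agents, each with at most $\Delta$ potential partners. Fixed effects are bounded above by a multiple of $\Delta$, and are also bounded below in this way on at least $N/\Delta$ triads. For large $\Delta$ and $N\ge e^{C\Delta^2}$, the minimax error is $e^{\Theta(\Delta^2)}/\sqrt N$. When $\Delta=o(\sqrt{\ln N})$, the star system estimator has error at most $N^{-1/2+o(1)}$. When $\Delta/\sqrt{\ln N}\to\infty$, no estimator converges uniformly at any polynomial rate. If the fixed effects were known, error $N^{-1/2+o(1)}$ would be attainable for all $\Delta=o(\ln N)$.

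**JEL Codes:** C14, C31, C33, C35

**Keywords:** Network Formation, Transitivity, Fixed Effects, Conditional Likelihood, Minimax Lower Bounds

---

Take two agents, $i$ and $j$, who are unlinked in one period and linked in the next. The timing of this change says something about why links form, even if the pair's affinity is unobserved. But moving their link to the earlier period would also change the number of friends that other pairs have in common, and those pairs have unobserved affinities of their own.

Graham (2016) deals with this problem by restricting attention to pairs in a *stable neighborhood*. Dano, Graham and Sbai Sassi (2026), henceforth DGS, extend the idea to *star systems* and develop a conditional likelihood estimator for a single large network. Stability is demanding. If each agent has $\Delta$ potential partners, it can involve on the order of $\Delta^2$ dyads. Usable link changes may then occur with frequency $e^{-c\Delta^2}$, and the estimator discards all others.

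DGS ask how much information is lost. One might expect the loss to be severe, since other ways of removing fixed effects exist. There is a full conditional likelihood (DGS; Dano, Honoré and Weidner, 2025). There are moment equalities of the functional differencing type (Bonhomme, 2012; Honoré and Weidner, 2020; Dano, 2023). Gao and Niu (2026) derive moment inequalities that need no stability at all.

We show that, with four waves, a worst-case cost of $e^{c\Delta^2}$ applies to *every* procedure. The worst case is over networks of degree at most $\Delta$ whose fixed effects may be on the scale of the transitivity payoff, and which contain enough potential triangles. Section 1 defines this class. Section 2 gives upper and lower bounds whose exponents match in order. They locate a threshold at $\Delta\asymp\sqrt{\ln N}$. Well below it, star systems deliver nearly the root-$N$ rate. Well above it, no estimator delivers a polynomial rate.

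There are two precedents in panel data. Hahn (2001) shows that conditional likelihood is efficient in the four-wave, single-agent dynamic logit without covariates. Bonhomme, Dano and Graham (2023) show that unrestricted feedback from outcomes to a binary regressor destroys point identification. Our problem lies between these. Feedback is present, but it runs through other link decisions that obey the same logit rule, and the parameters remain identified. For Ising models, Santhanam and Wainwright (2012) and Bresler, Gamarnik and Shah (2014) obtain sample requirements exponential in the degree from nearly frozen cliques. Our exponent is quadratic in the degree, and it is caused by the unknown fixed effects.

Section 3 constructs the network behind the lower bounds. In it, dependence among the fixed effects can imitate any small change in the distribution of the data, with an error that can be made exponentially small in $\Delta^2$. The longer proofs are in the appendices.

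We write $\Lambda$ for the logistic distribution function, $|\cdot|$ for Euclidean length or cardinality, and $\|\cdot\|$ for the $\ell^1$ norm of a signed measure on a finite set. For such a measure $\nu$, $|\nu|$ is its pointwise absolute value. The constants $c,C>0$ may change from line to line.

## 1 Networks of bounded degree

An undirected network on $N$ agents is observed at $t=0,1,2,3$. Let $D_{ijt}$ be the link indicator and $R_{ijt}=\sum_l D_{ilt}D_{jlt}$ the number of common friends. As in DGS,

$$D_{ijt}=\mathbf 1\left(\alpha D_{ijt-1}+\beta R_{ijt-1}+A_{ij}\ge U_{ijt}\right),\qquad t=1,2,3. \tag{1}$$

The shocks are i.i.d. logistic and independent of $(\mathbf D_0,\mathbf A)$. The parameter $\theta=(\alpha,\beta)'$ lies in a closed ball $\Theta\subset\mathbb R^2$ of positive radius. As in the random geometric example of DGS, $A_{ij}=-\infty$ marks a pair that cannot link. Fix any $L>0$.

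**Definition 1 (Degree Class).** The set $\mathbb C_{N,\Delta}$ consists of all $(\mathbf d_0,\mathbf a)$ such that

(i) the graph $H$ of dyads with $d_{ij0}=1$ or $a_{ij}>-\infty$ has maximum degree at most $\Delta$;

(ii) $a_{ij}\le L\Delta$ for every dyad;

(iii) at least $N/\Delta$ triads have all three effects at least $-L\Delta$.

The transitivity payoff can be of order $\Delta$, and the bounds in (ii) and (iii) are on the same scale. Condition (ii) rules out unbreakable links. Condition (iii) provides places where transitivity can operate. The pair $(\mathbf D_0,\mathbf A)$ may have any distribution $\Pi$ on $\mathbb C_{N,\Delta}$. We study

$$\mathcal R(N,\Delta)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta,\ \Pi}\ \mathbb E_{\theta,\Pi}|\hat\theta-\theta|,$$

where the infimum is over all functions of the four waves.

### Star systems

Call a dyad a *mover* if its status differs between periods 1 and 2. A set $\mathcal S$ of movers with a common center is an *identifying star system* if no other mover touches its agents or their period 1 neighbors. Fix $K\ge2$, and let $\mathbb B_K(\mathbf d)$ contain the sequences obtained from $\mathbf d$ by exchanging periods 1 and 2 within any collection of identifying systems having at most $K$ agents each. Such exchanges preserve the list of identifying systems, so these sets partition the sample space.

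Theorem 1 of DGS states that, for all fixed effects,

$$\Pr\left(\mathbf D=\mathbf d\mid \mathbf D\in\mathbb B_K(\mathbf d)\right)=\prod_{\mathcal S}\Lambda(t_{\mathcal S}'\theta), \tag{2}$$

where the product is over those systems and

$$t_{\mathcal S}=\sum_e\begin{pmatrix}(d_{e2}-d_{e1})(d_{e3}-d_{e0})\\ (d_{e3}-d_{e1})(r_{e2}-r_{e0})-(d_{e3}-d_{e2})(r_{e1}-r_{e0})\end{pmatrix}. \tag{3}$$

The sum is over dyads $e$ that touch $\mathcal S$ and no other system in the product. The star system estimator $\hat\theta_K$ is any maximizer of (2) over $\Theta$.

## 2 Limits on the estimation of $\alpha$ and $\beta$

The results of this section concern model (1) on $\mathbb C_{N,\Delta}$, with $\Delta_0\le\Delta\le N$. The constants $\Delta_0$, $c$ and $C$ depend only on $\Theta$ and $L$.

**Theorem 1 (Star System Risk).** *For every $K\ge2$,*
$$\sup_{\theta,\Pi}\mathbb E_{\theta,\Pi}|\hat\theta_K-\theta|\le \frac{e^{C\Delta^2}}{\sqrt N}.$$

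This follows from (2) and a count of identifying systems. Our main results are the next two theorems.

**Theorem 2 (Price of Degree).** *If $N\ge e^{C\Delta^2}$, then*
$$\mathcal R(N,\Delta)\ge \frac{e^{c\Delta^2}}{\sqrt N}.$$

**Theorem 3 (No Polynomial Rate).** *For every $\tau>0$ there are constants $C_\tau$ and $N_\tau$, depending also on $\Theta$ and $L$, such that*
$$\mathcal R(N,\Delta)\ge N^{-\tau}\qquad\text{whenever } N\ge N_\tau \text{ and } \Delta\ge C_\tau\sqrt{\ln N}.$$

Both lower bounds hold for $\alpha$ and $\beta$ separately. Together the three theorems give the threshold.

**Corollary 1 (Degree Threshold).** *Let $N\to\infty$. If $\Delta/\sqrt{\ln N}\to0$, then $\mathcal R(N,\Delta)=N^{-1/2+o(1)}$ and $\hat\theta_2$ attains this rate. If $\Delta/\sqrt{\ln N}\to\infty$, then $\mathcal R(N,\Delta)=N^{-o(1)}$.*

For comparison, consider a researcher who observes the heterogeneity.

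**Proposition 1 (Known Effects).** *If $\mathbf A$ is observed, the maximum likelihood estimator over $\Theta$ has worst-case expected error at most $e^{C\Delta}/\sqrt N$.*

The proofs are in Appendix B.

### Some remarks

First, Proposition 1 shows that the lower bounds do not come from a shortage of variation in the data. For $\sqrt{\ln N}\ll\Delta\ll\ln N$, knowing $\mathbf A$ makes the difference between a nearly parametric rate and no polynomial rate.

Second, two-agent systems already achieve the optimal order of the exponent. Larger systems, the full conditional likelihood and new moment conditions can improve only the constant multiplying $\Delta^2$. They may still help greatly in particular networks.

Third, $\Theta$ can be any ball, so the lower bounds apply near every parameter value. They also hold when $H$ is known.

## 3 A least favorable network

Fix an interior point $\theta$ of $\Theta$ with $\beta\ne0$ and $\alpha/\beta\notin\mathbb Z$. Every ball contains one. Put $b=|\beta|$. The network consists of independent copies of one *block*, indexed by a number $\eta>0$ and an integer $m$. Throughout, $\eta$ is sufficiently small given $\theta$, and $m$ is sufficiently large given $\eta$ and $\theta$.

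### The block

A block has $3m$ *members*, divided into three groups of size $m$. Each pair of members receives one of the following labels, or is infeasible ($A_{ij}=-\infty$). A label prescribes a *typical* history for periods 1 to 3. An asterisk allows either value.

| Label | Typical history | Probability between groups | Probability within a group |
|---|---|---|---|
| lasting | $111$ | $0.4$ | $0$ |
| lapsing | $101$ | $0.1-\eta$ | $0$ |
| fleeting | $010$ | $0$ | $0.2$ |
| free | $1{*}1$ | $\eta$ | $0$ |
| free | $0{*}0$ | $0$ | $\eta$ |

If $\beta>0$, draw the labels independently with these probabilities. Add $\lfloor0.34m\rfloor$ further agents who are linked to all members in period 0 and whose dyads are all infeasible thereafter. There are no other initial links.

If $\beta<0$, use the between-group probabilities for all pairs, add no agents, and start from the empty network.

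Let $E$ be the set of feasible dyads and $n=|E|\le 9m^2/2$. Let $G_1$ be the typical period 1 network. Let $G_2$ be the typical period 2 network with all free dyads absent. A pair of members has $\rho_0m+O(1)$ common friends initially. Its expected numbers in $G_1$ and $G_2$ are $\rho_1m+O(1)$ and $\rho_2m+O(1)$, where:

| Pair | $\rho_0$ | $\rho_1$ | $\rho_2$ |
|---|---|---|---|
| $\beta>0$, between groups | $0.34$ | $0.25$ | $0.32$ |
| $\beta>0$, within a group | $0.34$ | $0.50$ | $0.36$ |
| $\beta<0$ | $0$ | $0.75$ | $0.48$ |

In every row $\rho_2$ lies strictly between $\rho_0$ and $\rho_1$.

**Lemma 1 (Design).** *There is a labeling with the following properties.*

*(A) For $t=1,2$, every pair of members has $\rho_tm$ common friends in $G_t$, up to an error of $\eta m$.*

*(B) Every member belongs to at most $4\eta m$ free dyads.*

*(C) Let $i$ be a member. Let $\xi,\xi'\in\{-1,0,1\}^{3m}$ be nonzero vectors that vanish at $i$ and have at most $2\eta^2m$ nonzero entries each. Then at least $\eta m/20$ members $l$ satisfy all of the following: $il$ is free, $(G_1\xi)_l\neq0$, $(G_1\xi')_l\ne0$, and $jl$ is lasting for some $j$ with $\xi_j\ne0$.*

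The proof is in Appendix A. Fix such a labeling.

For $e\in E$, let $Y_{et}$ indicate that $D_{et}$ differs from the status of $e$ in $G_1$. Typical histories then have the form $0y0$, where $y$ is determined by the label unless $e$ is free. A *state* is an array $z=(y_1,y_2,s)\in\{0,1\}^{3\times E}$. Write $z_e$ for its three entries at $e$, and $B(z)$ for the set of dyads at which $z_e$ is not typical. The arrays $y_1,y_2$ determine networks $d_1,d_2$ and their common-friend counts $r_{e1},r_{e2}$.

The next lemma shows that a small set $S$ of dyads can be paired with a set $F$ of free dyads so that each reveals the other's links through common-friend counts.

**Lemma 2 (Mutual Revelation).** *Let $z$ be a state and let $X\subseteq E$ satisfy $B(z)\subseteq X$ and $|X|\le2\eta^2m$. For every $S\subseteq X$ there is a set $F$ of free dyads, disjoint from $X$ and with $|F|\le|S|$, that has the following property. Suppose $z'$ satisfies*

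*(i) $y_1'=y_1$ off $S$, and $r'_{f1}=r_{f1}$ for all $f\in F$;*

*(ii) $y_2'=y_2$ off $F$, and $r'_{e2}=r_{e2}$ for all $e\in S$.*

*Then $y_1'=y_1$ and $y_2'=y_2$.*

*Proof.* Number the members. Let $V_X$ be the set of endpoints of $X$, so that $|V_X|<\eta m/20$. Put $\mathcal J_i=\{j>i: ij\in S\}$.

Suppose $\mathcal J_i\neq\emptyset$. For $q\in\{0,1\}$, let $\mathcal K_i^q$ contain those $l\notin V_X$ such that $il$ is free, $d_{il2}=q$, and $jl$ is lasting for some $j\in\mathcal J_i$. For at least one $q$, the submatrix $G_1[\mathcal K_i^q,\mathcal J_i]$ has no nonzero kernel vector with entries in $\{-1,0,1\}$. Otherwise take such vectors $\xi$ for $q=0$ and $\xi'$ for $q=1$. Lemma 1(C) gives an $l\in\mathcal K_i^0\cup\mathcal K_i^1$ whose row annihilates neither, a contradiction.

For that $q$, let $\mathcal K_i\subseteq\mathcal K_i^q$ index a basis of the row space. This leaves the kernel unchanged, and $|\mathcal K_i|\le|\mathcal J_i|$. Set $F=\{il:\mathcal J_i\ne\emptyset,\ l\in\mathcal K_i\}$.

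For period 1, proceed in increasing order of $i$, so that dyads $ji$ with $j<i$ are already known to agree. For $l\in\mathcal K_i$, row $l$ of both $d_1$ and $d_1'$ equals row $l$ of $G_1$. Hence
$$0=r'_{il1}-r_{il1}=\sum_{j\in\mathcal J_i}G_{1,lj}\,(d'_{ij1}-d_{ij1}).$$
The kernel property gives $d'_{ij1}=d_{ij1}$ for all $j\in\mathcal J_i$.

For period 2, proceed in decreasing order of $i$. Let $j\in\mathcal J_i$. Since $j\in V_X$, the only dyads of $F$ touching $j$ are those indexed by $\mathcal K_j$, if any, and these are already known to agree. Hence
$$0=r'_{ij2}-r_{ij2}=\sum_{l\in\mathcal K_i}(d'_{il2}-d_{il2})\,d_{jl2}.$$
Because $d_{il2}$ is constant on $\mathcal K_i$, no two summands have opposite signs, so each is zero. Every $l\in\mathcal K_i$ has $d_{jl2}=1$ for some $j\in\mathcal J_i$. Thus $d'_{il2}=d_{il2}$. ∎

### The fixed effects

Let $\sigma_e=-1$ if $e\in G_1$ and $\sigma_e=1$ otherwise, and put $x_e=\exp(\sigma_eA_e)$. We suppress the subscript $e$ where possible. Given the past, the odds of $Y_{et}=1$ in periods 1, 2 and 3 are $xu$, $xv$ and $xw$. Here $u,v,w$ are the values of $\exp\{\sigma_e(\alpha d_{et}+\beta r_{et})\}$ at $t=0,1,2$.

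Let $\mathbb V_y$ be the set of values of $v$ when $y_{e1}=y$ and $r_{e1}$ is an integer within $10\eta m$ of $\rho_1m$. Define $\mathbb W_y$ in the same way from $y_{e2}$, $r_{e2}$ and $\rho_2$. Parts (A) and (B) of Lemma 1 give

$$|B(z)|\le\eta m\quad\Longrightarrow\quad v\in\mathbb V_{y_{e1}}\text{ and }w\in\mathbb W_{y_{e2}}\ \text{ for every }e\in E. \tag{4}$$

Let $\underline v,\bar v$ be the extreme elements of $\mathbb V_0\cup\mathbb V_1$, and define $\underline w,\bar w$ likewise. Put
$$\lambda=e^{bm/100},\qquad \kappa=e^{21b\eta m}.$$
The values of $\rho_t$ imply

$$\underline w\ge\lambda u,\qquad \underline v\ge\lambda^2\bar w,\qquad \bar v/\underline v\le\kappa,\qquad m^5\bar w/\underline w\le\kappa,\qquad \lambda\ge\kappa^{40}. \tag{5}$$

Since $\alpha/\beta\notin\mathbb Z$, the value of $\alpha d+\beta r$ determines $(d,r)$. The four sets $\mathbb V_0,\mathbb V_1,\mathbb W_0,\mathbb W_1$ are therefore disjoint. Their union $\mathbb O$ has at most $m$ elements, whose logarithms are at least $\delta=\operatorname{dist}(\alpha,\beta\mathbb Z)$ apart.

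We allow $x_e$ to take the values
$$x^{(0)}=\frac1{\lambda\bar v},\qquad x^{(1)}=\frac{\lambda}{\underline v},\qquad x^\dagger=\frac{m^5}{\underline w},\qquad \frac1\omega\quad(\omega\in\mathbb O).$$
All of them give $|A_e|\le bm$. Call $x_e$ *regular* if it equals $x^{(y)}$ for some $y$ such that $0y0$ is typical for $e$. Let $\mathbb X_k$ be the set of allowed vectors $x=(x_e)_{e\in E}$ with at most $k$ irregular coordinates.

Write $P_x$ for the law of $Y$ under $(\theta,x)$. For a signed measure $\nu$, write $P_\nu=\sum_x\nu(x)P_x$.

**Proposition 2 (Imitation).** *Let $k$ be an integer with $1\le k\le\eta^2m$. Let $x\in\mathbb X_k$, and let $h$ be any function of $Y$ with $|h|\le1$. There is a signed measure $\nu$ on $\mathbb X_{4k}$ such that*
$$\|\nu\|\le\kappa^{10k},\qquad \|hP_x-P_\nu\|\le\kappa^{10k}\lambda^{-k}.$$

The proof is in Appendix B. Its starting point is the partial fraction description of logit probabilities in Dano (2023); see also Dobronyi, Gu and Kim (2021). A signed measure on one dyad's effect can select a value of that dyad's common-friend count, but in doing so it loses track of one of the dyad's own link decisions. Lemma 2 recovers the lost decisions from the counts of other dyads.

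Proposition 2 also explains why a search for better moment conditions cannot succeed here. Suppose $\phi(Y)$ has mean zero at $\theta$ for all fixed effects. Taking $h=\operatorname{sign}\phi$ and $k=\lfloor\eta^2m\rfloor$ gives, for regular $x$,
$$\mathbb E_x|\phi|\le e^{-cm^2}\max|\phi|.$$
Every such moment function is therefore nearly zero, relative to its maximum, outside an event of probability $e^{-cm^2}$.

## 4 Conclusion

Over $\mathbb C_{N,\Delta}$, and with four waves, conditioning on stable neighborhoods gives the best possible dependence on degree, up to a constant in the exponent. It also works up to the order of degree at which all polynomial rates disappear.

Several questions remain. Theorem 3 does not rule out consistency at a slower rate when $\sqrt{\ln N}\ll\Delta\ll\ln N$. Our network uses fixed effects of order $\Delta$, and we have not proved the lower bounds when all finite effects are bounded by a constant. Nor do we treat longer panels. Finally, the constants in our exponents are far apart, so the bounds describe orders of magnitude and do not give sample size recommendations.

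## A Preliminary results

### A.1 Proof of Lemma 1 (Design)

The counts in (A) and (B) are sums of independent indicators. By Hoeffding's inequality and a union bound, both properties hold with probability tending to one.

For (C), fix $i,\xi,\xi'$. Choose one point in the support of each vector, and a group containing neither point. At least $0.9m$ members $l$ of that group lie outside $\{i\}$ and the two supports.

For each such $l$, both $(G_1\xi)_l$ and $(G_1\xi')_l$ are nonzero linear forms in independent fair bits. Their product is not identically zero. To see this, set one shared variable to 1 or, if none is shared, one variable from each form, and set the rest to 0. A nonzero multilinear polynomial of degree at most two is nonzero on at least a quarter of the cube, as one sees by fixing the variables outside a monomial of highest degree. So both forms are nonzero with probability at least $1/4$.

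On that event some $j$ in the support of $\xi$ has $G_{1,jl}=1$. Given row $l$ of $G_1$ on the two supports, this dyad is lasting with probability $0.8$. Independently, $il$ is free with probability $\eta$. Thus each $l$ qualifies with probability at least $\eta/5$, independently across $l$.

By Chernoff's bound, fewer than $\eta m/20$ qualify with probability at most $e^{-\eta m/50}$. There are at most $\exp\{C\eta^2\ln(1/\eta)m\}$ triples $(i,\xi,\xi')$, with $C$ absolute. For small $\eta$ the union bound tends to zero. ∎

### A.2 Two auxiliary lemmas

**Lemma 3 (Few Departures).** *If $1\le k\le\eta^2m$ and $x\in\mathbb X_{4k}$, then $P_x(|B(Y)|>5k)\le(6n/\lambda)^k$.*

*Proof.* Suppose $x_e$ is regular and $v,w$ lie in the ranges in (4). By (5), $xu$ and $xw$ are at most $1/\lambda$. Also $x^{(0)}v\le1/\lambda$ and $x^{(1)}v\ge\lambda$. An atypical decision therefore requires $|U_{et}|\ge\ln\lambda$, which has probability at most $2/\lambda$.

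Suppose fewer than $k$ of the $3n$ shocks are this large. By induction on $t$, every dyad that has made an atypical decision by period $t$ is irregular or has a large shock. Indeed, there are at most $5k\le\eta m$ such dyads, so (4) applies to the next period's odds. The probability of at least $k$ large shocks is at most $(3n)^k(2/\lambda)^k$. ∎

Put $p_\omega(x)=\omega x/(1+\omega x)$. For a signed measure $\nu_e$ on the allowed values of $x_e$, define
$$I_e(g)=\int\frac{g(x)}{1+ux}\,d\nu_e(x).$$

**Lemma 4 (Interpolation).** *The numbers $I_e(1)$, $I_e(ux)$ and $I_e(p_\omega)$, $\omega\in\mathbb O$, can be prescribed arbitrarily by a measure satisfying*
$$\|\nu_e\|\le m^4\max\Big\{|I_e(1)|,\ \frac{\underline w}{u}|I_e(ux)|,\ \max_\omega|I_e(p_\omega)|\Big\}.$$

*Proof.* Since $ux^\dagger\le1$, the factor $1+ux$ can be absorbed into the measure at the cost of a factor 2. Form the square matrix $\mathsf M$ whose rows evaluate the functions $1,\ (p_\omega)_{\omega},\ x/x^\dagger$ at the points $x^{(0)},\ (1/\omega')_{\omega'},\ x^\dagger$. Its diagonal blocks are $1$, $[\omega/(\omega+\omega')]$ and $1$. Entries above these blocks are at most $m^{-5}$, and all entries lie in $[0,1]$.

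By the inversion formula for Cauchy matrices (Schechter, 1959), the inverse of $[1/(\omega+\omega')]$ has entries
$$\frac{4\omega\omega'}{\omega+\omega'}\,Z_\omega Z_{\omega'},\qquad Z_\omega=\prod_{\omega''\ne\omega}\frac{\omega+\omega''}{\omega-\omega''}.$$
The separation of $\mathbb O$ gives $|Z_\omega|\le\prod_{j\ge1}\coth^2(j\delta/2)<\infty$. So the inverse of the middle block, whose entries are $4\omega'Z_\omega Z_{\omega'}/(\omega+\omega')$, is bounded entrywise.

Forward substitution shows that the block lower triangular part of $\mathsf M$ has an inverse with absolute row sums $O(m^2)$. The rest of $\mathsf M$ has row sums $O(m^{-4})$. Hence $\mathsf M^{-1}$ exists and has absolute row sums $O(m^2)$.

The required masses are the row vector of prescribed integrals times $\mathsf M^{-1}$. That vector has at most $m+2$ entries, each bounded by the maximum in the statement. The total norm is thus $O(m^3)$ times that maximum. ∎

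## B Main results

### B.1 Proof of Proposition 2 (Imitation)

Let $\mathcal T$ be the set of irregular coordinates of $x$. Define
$$\mathcal Z=\{z:|B(z)|\le5k\},\qquad \mathcal G=\{z:|B(z)\setminus\mathcal T|\le k\}\subseteq\mathcal Z.$$
Implication (4) applies throughout $\mathcal Z$. For a signed measure $Q$ on histories and a state $z=(y_1,y_2,s)$, put
$$Q[z]=Q(Y_1=y_1,\ Y_2=y_2,\ Y_3\ge s).$$
Then $P_x[z]=\prod_e g_{e,z}(x_e)/(1+ux_e)$, where
$$g_{e,z}(x)=(ux)^{y_{e1}}\,\frac{(vx)^{y_{e2}}}{1+vx}\,p_w(x)^{s_e}.$$
For a product measure $\nu$, it follows that $P_\nu[z]=\prod_eI_e(g_{e,z})$.

Let $\gamma=w/(v-w)$, so that $\gamma v/w=1+\gamma$ and $0<\gamma\le1/\lambda$. Let $\lambda_e=1$ for $e\in\mathcal T$ and $\lambda_e=\lambda$ otherwise. The next table gives the partial fraction expansion of $g_{e,z}$ and defines a weight $W_e(z)$.

| $z_e$ | $g_{e,z}$ | Upper bound on $g_{e,z}$ | $W_e(z)$ |
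|---|---|---|---|
| $000$ | $1-p_v$ | $\min\{1,1/(vx)\}$ | $1$ if typical, else $\lambda_e$ |
| $010$ | $p_v$ | $\min\{1,vx\}$ | $1$ if typical, else $\lambda_e$ |
| $100$ | $(u/v)p_v$ | $u/v$ | $\bar v/u$ |
| $110$ | $ux-(u/v)p_v$ | $ux$ | $\lambda_e\bar w/u$ |
| $001$ | $\gamma p_v-\gamma p_w$ | $w/v$ | $v/w$ |
| $011$ | $-\gamma p_v+(1+\gamma)p_w$ | $wx$ | $\lambda_e$ |
| $101$ | $(u/v)\{-\gamma p_v+(1+\gamma)p_w\}$ | $u/v$ | $v/u$ |
| $111$ | $ux+\gamma(u/v)p_v-(1+\gamma)(u/w)p_w$ | $ux$ | $\lambda_ew/u$ |

All weights are at least 1, and atypical entries have weight at least $\lambda_e$.

If $e\in\mathcal T$ or $x_e$ is regular, (5) gives $\lambda_ex_e\bar w\le\kappa$. Multiplying the last two columns then shows that

$$g_{e,z}(x_e)\,W_e(z)\le\kappa. \tag{6}$$

When $s_e=1$, let $c_e(z)$ be the coefficient of $p_w$ in $g_{e,z}$. The last four rows give

$$|c_e(z)|\,W_e(z)=(1+\gamma)\,\lambda_e^{y_{e2}}. \tag{7}$$

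Define the *level* of $e$ as $\operatorname{lev}_e(z)=s_e+\mathbf 1(e\in B(z)\setminus\mathcal T)$. For functions $f$ on $\mathcal Z$, put
$$\Psi_e(z)=W_e(z)\,\kappa^{-2\operatorname{lev}_e(z)},\qquad \Psi(z)=\prod_e\Psi_e(z),\qquad \|f\|_\Psi=\sum_{z\in\mathcal Z}|f(z)|\Psi(z).$$
We repeatedly use the fact that $\kappa$ exceeds any fixed power of $m$.

**Step 1: the target has moderate norm.** Fix the set $B(z)\setminus\mathcal T$ and the entries of $z$ on $B(z)\cup\mathcal T$. By (6), each dyad in $\mathcal T$ contributes a factor of at most $\kappa$ to $P_x[z]\Psi(z)$. Each dyad in $B(z)\setminus\mathcal T$ contributes at most $1/\kappa$.

The other dyads are typical and have $\Psi_e=1$. All of $y_1$, and hence every $v$, is now determined. So the product of their factors sums to at most one over the period 2 entries of the free dyads. Therefore

$$\|P_x[\cdot]\|_\Psi\le(8\kappa)^k(1+8/\kappa)^n\le\kappa^{2k}. \tag{8}$$

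**Step 2: isolating one state.** We show that for each $z\in\mathcal G$ there is a product measure $\nu_z$ on $\mathbb X_{4k}$ with

$$\|P_{\nu_z}[\cdot]-\mathbf 1_{\{z\}}\|_\Psi\le\tfrac12\Psi(z),\qquad \|\nu_z\|\le\kappa^{7k}\Psi(z). \tag{9}$$

Put $X=B(z)\cup\mathcal T$ and $S=\{e:s_e=1\}\subseteq X$. Take $F$ from Lemma 2. Each of these sets has at most $2k$ elements. For $z'\in\mathcal Z$, write
$$I_e(z')=I_e(g_{e,z'}),\qquad \varrho_e(z')=|I_e(z')|\,\frac{\Psi_e(z')}{\Psi_e(z)}.$$
We choose the factors of $\nu_z$ in four cases, writing $y=y_{e2}$. Cases 2 to 4 use Lemma 4, with every unspecified integral set to zero. In each case we also say when $e$ is *faithful* in $z'$.

*Case 1: $e\notin X\cup F$.* Use the point mass at $x^{(y)}$. Call $e$ faithful if $z'_e=z_e$. In that event $1-2/\lambda\le I_e(z')\le1$ and $\varrho_e\le1$.

Otherwise there are two possibilities. If $z'_e$ is the other typical entry of a free dyad, then $I_e(z')\le1/\lambda$. If $z'_e$ is atypical, then (6) applies and the level is positive. Either way $\varrho_e\le1/\kappa$.

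*Case 2: $e\in X\setminus S$.* Call $e$ faithful if $z_e'=z_e$.

If $z_e=0y0$, prescribe $I_e(1)=1$ and $I_e(p_v)=y$ for all $v\in\mathbb V_0$. By the table, $I_e(z')=1$ when $z'_e=z_e$. The only other values that can be nonzero are $\gamma y$ at $001$ and $-\gamma y$ at $011$.

If $z_e=1y0$, prescribe $I_e(ux)=1$ and $I_e(p_v)=(1-y)v/u$ for all $v\in\mathbb V_1$. Again $I_e(z')=1$ when $z'_e=z_e$. The only other values that can be nonzero are $-\gamma(1-y)$ at $101$ and $1+\gamma(1-y)$ at $111$.

The weights in the first four rows do not depend on the rest of the state, so $\varrho_e=1$ when $e$ is faithful. In each of the other listed cases, the table and (5) give $|I_e(z')|W_e(z')\le2W_e(z)$, and the level rises by one. Hence $\varrho_e\le2/\kappa^2\le1/\kappa$.

*Case 3: $e\in F$.* Let $v^*$ be the value of $v$ at $z$, and prescribe $I_e(p_{v^*})=2y-1$. Then $I_e(z)=1$. Moreover, $I_e(z')\neq0$ forces $v'=v^*$, that is, $y'_{e1}=0$ and $r'_{e1}=r_{e1}$.

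Call $e$ faithful if $s'_e=0$. In that event $\varrho_e\le1$. Otherwise $|I_e(z')|W_e(z')\le2$ and the level rises, so $\varrho_e\le1/\kappa$.

*Case 4: $e\in S$.* Let $w^*$ be the value of $w$ at $z$, and prescribe $I_e(p_{w^*})=1/c_e(z)$. Then $I_e(z)=1$. Moreover, $I_e(z')\ne0$ forces $s'_e=1$ and $w'=w^*$, so that $y'_{e2}=y_{e2}$ and $r'_{e2}=r_{e2}$. The level is then unchanged, and (7) gives $\varrho_e\le2$. These dyads are always called faithful.

Now suppose $P_{\nu_z}[z']\neq0$ and every dyad is faithful. Then $s'=s$, and conditions (i) and (ii) of Lemma 2 hold. Hence $z'=z$.

Every other contributing state thus has a set of $j\ge1$ unfaithful dyads. It agrees with $z$ outside that set and $S\cup F$. For a given set there are at most $8^{j+4k}$ such states, and each has $\prod_e\varrho_e\le2^{2k}\kappa^{-j}$. Therefore
$$\sum_{z'\in\mathcal Z\setminus\{z\}}|P_{\nu_z}[z']|\frac{\Psi(z')}{\Psi(z)}\le2^{14k}\left\{(1+8/\kappa)^n-1\right\}\le\tfrac14,$$
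because $k\le\eta^2m$, $\kappa=e^{21b\eta m}$ and $\eta$ is small. Also $|P_{\nu_z}[z]-1|\le2n/\lambda\le1/4$. This proves the first bound in (9).

In Cases 2 to 4, the maximum in Lemma 4 is at most $W_e(z)$; for Case 4 this is (7). At most $4k$ dyads fall under these cases, and the levels in $z$ sum to at most $3k$. So $\|\nu_z\|\le m^{16k}\kappa^{6k}\Psi(z)$, which gives the second bound.

**Step 3: iteration.** Let $Q=hP_x$ and $f_0=Q[\cdot]$. Define
$$\nu^{(i)}=\sum_{z\in\mathcal G}f_i(z)\nu_z,\qquad f_{i+1}=f_i\mathbf 1_{\mathcal G}-P_{\nu^{(i)}}[\cdot],\qquad \nu=\sum_{i\ge0}\nu^{(i)}.$$
By (8) and (9), $\|f_i\|_\Psi\le2^{-i}\kappa^{2k}$ and $\|\nu\|\le2\kappa^{9k}$. Telescoping gives
$$Q[\cdot]-P_\nu[\cdot]=\sum_if_i\mathbf 1_{\mathcal Z\setminus\mathcal G}\quad\text{on }\mathcal Z.$$
A state in $\mathcal Z\setminus\mathcal G$ has more than $k$ atypical dyads outside $\mathcal T$, so $\Psi(z)\ge\kappa^{-2k}(\lambda/\kappa^4)^k$. Hence

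$$\sum_{z\in\mathcal Z}|Q[z]-P_\nu[z]|\le2\kappa^{8k}\lambda^{-k}. \tag{10}$$

**Step 4: from states to histories.** Let $|\phi|\le1$. Möbius inversion gives
$$\phi(y_1,y_2,y_3)=\sum_{s\le y_3}\hat\phi(y_1,y_2,s),\qquad|\hat\phi(y_1,y_2,s)|\le2^{\sum_es_e}.$$
Let $\tilde\phi$ retain only the terms with $(y_1,y_2,s)\in\mathcal Z$. Lowering $s$ cannot enlarge $B$, so $\tilde\phi=\phi$ on histories in $\mathcal Z$. Everywhere, $|\tilde\phi|\le(2n+1)^{5k}$.

Apply (10) to $\tilde\phi$ and Lemma 3 to $\phi-\tilde\phi$:
$$\Big|\int\phi\,d(Q-P_\nu)\Big|\le2^{5k+1}\kappa^{8k}\lambda^{-k}+2(2n+1)^{5k}(1+2\kappa^{9k})\Big(\frac{6n}{\lambda}\Big)^k\le\kappa^{10k}\lambda^{-k}.$$
Taking the supremum over $\phi$ completes the proof. ∎

### B.2 Reduction to one block

We use Le Cam's comparison of two mixtures (Tsybakov, 2009, Chapter 2). Let $c_0=\min\{1/8,L/b\}$ and suppose $m\le c_0\Delta$.

A block has at most $\Delta/2$ agents, so $M=\lceil N/\Delta\rceil$ disjoint blocks fit among the $N$ agents. Leave the others permanently isolated. Every finite effect has $|A_e|\le L\Delta$, and each block contains a feasible triangle by Lemma 1(A). Drawing $x$ independently across blocks, from any distribution on the allowed vectors, therefore gives a distribution on $\mathbb C_{N,\Delta}$.

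For $0<\epsilon\le1/2$, obtain $\theta'\in\Theta$ by adding $\epsilon m^{-4}$ to either coordinate of $\theta$. Write $P'_x$ for the block law under $\theta'$ with the same effects. A block has $3n$ random decisions, with regressors at most $4m$, so $|\ln(P'_x/P_x)|\le54\epsilon/m$. Thus

$$P'_x=(1+\epsilon h_x)P_x,\qquad|h_x|\le1. \tag{11}$$

Suppose probability measures $\pi,\pi'$ satisfy $\|P_\pi^{\otimes M}-(P'_{\pi'})^{\otimes M}\|\le1$. Then the pointwise minimum of the two laws has mass at least $1/2$. The errors of any estimate at $\theta$ and $\theta'$ sum to at least $\epsilon m^{-4}$. Hence

$$\mathcal R(N,\Delta)\ge\frac{\epsilon}{4m^4}, \tag{12}$$

and the same bound holds for the perturbed coordinate alone. Fix any $x^*\in\mathbb X_0$ for the next two proofs.

### B.3 Proof of Theorem 2 (Price of Degree)

Fix a small $\eta$, and take
$$m=\lfloor c_0\Delta\rfloor,\qquad k=\lfloor\eta^2m\rfloor,\qquad \zeta=\lambda^{-k/2},\qquad\Gamma=\kappa^{10k}\le\lambda^{k/4}.$$
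Let $\epsilon=\lambda^{k/8}/(8\sqrt N)$. Since $\ln\lambda^k$ is of order $\Delta^2$, the hypothesis $N\ge e^{C\Delta^2}$ ensures $\epsilon\le\zeta$.

Apply Proposition 2 to $h_{x^*}P_{x^*}$, which has total mass zero. The resulting measure has total mass at most $\Gamma\zeta^2$ in absolute value. Subtract that mass at $x^*$. This gives a measure $\nu$ of mass zero such that
$$\|\nu\|\le2\Gamma,\qquad g:=h_{x^*}P_{x^*}-P_\nu,\qquad\|g\|\le2\Gamma\zeta^2.$$

Let $q=1-\zeta\|\nu\|\ge1/2$, and let $\delta_{x^*}$ be the point mass at $x^*$. Since $\epsilon\le\zeta$, both
$$\pi'=q\,\delta_{x^*}+\zeta|\nu|\qquad\text{and}\qquad\pi=\pi'+q\epsilon\nu$$
are probability measures. By (11),
$$P'_{\pi'}-P_\pi=q\epsilon g+\zeta\big(P'_{|\nu|}-P_{|\nu|}\big).$$

Put $\bar P=P_{x^*}+P_{|\nu|}$. Pointwise, we have $P'_{\pi'}\ge\zeta\bar P/2$, $|g|\le\bar P$ and $|P'_{|\nu|}-P_{|\nu|}|\le\epsilon P_{|\nu|}$. Hence
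$$\sum\frac{(P_\pi-P'_{\pi'})^2}{P'_{\pi'}}\le4\epsilon^2\Big(\frac{\|g\|}{\zeta}+\zeta\|\nu\|\Big)\le16\epsilon^2\Gamma\zeta\le\frac1{4N}.$$

The Kullback–Leibler divergence between the $M$-fold products is therefore at most $1/4$. By Pinsker's inequality their $\ell^1$ distance is below 1. Now (12) gives
$$\mathcal R(N,\Delta)\ge\frac{\lambda^{k/8}}{32m^4\sqrt N}\ge\frac{e^{c\Delta^2}}{\sqrt N}.\qquad∎$$

### B.4 Proof of Theorem 3 (No Polynomial Rate)

Fix an integer $J\ge2$ with $8/J<\tau$. Choose $\eta$ so small that, in addition to the earlier requirements, $\kappa^{10\cdot4^J}\le\lambda^{1/J}$. Put $k=\lfloor4^{-J}\eta^2m\rfloor$, and let $m$ be the least integer with $\lambda^k\ge N^3$.

Since $\ln\lambda^k$ is asymptotic to a positive multiple of $m^2$, we have $m\to\infty$ and $m=O(\sqrt{\ln N})$. Also $\lambda^k\le N^4$ for large $N$. Choose $C_\tau$ so that $m\le c_0\Delta$, and set $\epsilon=\lambda^{-2k/J}$.

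Proposition 2 produces signed measures. We offset their negative parts by adding mass under both hypotheses, and then imitate the effect of $\theta'$ on the added mass.

Start from $\mu_0=\delta_{x^*}$. For $i<J$, suppose $\mu_i$ is a nonnegative measure on $\mathbb X_{4^ik}$. Apply (11) and Proposition 2, with $4^ik$ in place of $k$, at each point of its support. Summing gives a signed measure $\nu_{i+1}$ on $\mathbb X_{4^{i+1}k}$ with
$$\|\nu_{i+1}\|\le\lambda^{-k/J}\|\mu_i\|,\qquad\|P'_{\mu_i}-P_{\mu_i}-P_{\nu_{i+1}}\|\le\lambda^{-k/2}\|\mu_i\|.$$
Set $\mu_{i+1}=|\nu_{i+1}|$. Then $\|\mu_i\|\le\lambda^{-ik/J}$. The measures
$$\pi'=\sum_{i=0}^J\mu_i,\qquad\pi=\mu_0+\sum_{i=1}^J(\mu_i+\nu_i)$$
are nonnegative and have mass at least one. They satisfy
$$\|P'_{\pi'}-P_\pi\|\le J\lambda^{-k/2}+\epsilon\|\mu_J\|\le(J+1)N^{-3/2}.$$

Normalizing them to mass one at most doubles this bound. The $M$-fold products are then within $2(J+1)N^{-1/2}\le1$ of each other. By (12), for large $N$,
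$$\mathcal R(N,\Delta)\ge\frac{N^{-8/J}}{4m^4}\ge N^{-\tau}.\qquad∎$$

### B.5 Proofs of Theorem 1 (Star System Risk) and Proposition 1 (Known Effects)

Now let $\theta\in\Theta$ be arbitrary, and condition on $(\mathbf d_0,\mathbf a)\in\mathbb C_{N,\Delta}$. Suppose a log-likelihood $\ell$ satisfies $-\nabla^2\ell\succeq\varsigma I$ on $\Theta$. A second-order expansion shows that its maximizer satisfies

$$|\hat\theta-\theta|\le2|\nabla\ell(\theta)|/\varsigma. \tag{13}$$

At most $3\Delta^3$ triangles of $H$ meet or are adjacent to a given triangle. So from the triads in Definition 1(iii) we can select at least $N/(3\Delta^4)$ such that no dyad of $H$ touches two of them.

*Theorem 1.* Let $\ell$ be the logarithm of (2). Each of its summands is concave. An identifying system has at most $\Delta+1$ agents, and only dyads of $H$ contribute to (3), so $|t_{\mathcal S}|\le6\Delta^3$. The information equality for the conditional law (2) then gives $\mathbb E|\nabla\ell(\theta)|^2\le CN\Delta^6$.

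For a selected triad $\{i,j,l\}$ and $(p,q)\in\{0,1\}^2$, consider the following pattern in periods 1 to 3:

- there are no links between the triad and other agents;
- the dyads $il$ and $jl$ equal $q$ throughout;
- the dyad $ij$ has history $01p$.

Every index in (1) is at most $C\Delta$, and those inside the triad are at least $-C\Delta$. The pattern can therefore be forced by placing at most $9\Delta$ shocks in fixed tails, each of probability at least $e^{-C\Delta}$. These forcing events have probability at least $e^{-C\Delta^2}$ and are independent across selected triads. By Chebyshev's inequality, each of the four patterns occurs at least $Ne^{-C\Delta^2}$ times, except on an event of probability at most $e^{C\Delta^2}/N$.

Under such a pattern $\{ij\}$ is an identifying system, and (3) gives $t=(p-d_{ij0},\,q-r_{ij0})'$. The pair $(d_{ij0},r_{ij0})$ takes at most $2(\Delta+1)$ values. Apply the preceding count only to the selected triads sharing its most frequent value, which changes only $C$. The four vectors $t$ are then the corners of one unit square, so their outer products sum to at least $I$. Also $\Lambda'(t'\vartheta)\ge e^{-C\Delta}$ for every $\vartheta\in\Theta$.

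Off the exceptional event, (13) thus holds with $\varsigma=Ne^{-C\Delta^2}$. On that event, the error is at most the diameter of $\Theta$. Taking expectations proves the theorem. ∎

*Proposition 1.* Let $\ell$ be the log-likelihood given $(\mathbf d_0,\mathbf a)$. Its summands are concave, and the information equality gives $\mathbb E|\nabla\ell(\theta)|^2\le CN\Delta^3$.

For a selected triad and $p\in\{0,1\}$, an event on three shocks forces $D_{il1}=D_{jl1}=1$ and $D_{ij1}=p$. It has probability at least $e^{-C\Delta}$. Except with probability $e^{C\Delta}/N$, each value of $p$ therefore occurs at least $Ne^{-C\Delta}$ times.

In such a triad, the period 2 decision of $ij$ has regressor $(p,r)'$ with $1\le r\le\Delta$. Its index is at most $C\Delta$ in absolute value throughout $\Theta$. Pair a regressor having $p=0$ with one having $p=1$. The sum of their outer products has determinant at least 1 and trace at most $3\Delta^2$, so its least eigenvalue is at least $1/(3\Delta^2)$.

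Off the exceptional event, (13) thus holds with $\varsigma=Ne^{-C\Delta}$. Taking expectations as before proves the proposition. ∎
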